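\documentclass[letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Mah}{\mathrm{M}}

\begin{document}

\title{Stabilization by Controllers Whose\\ Coefficients Are All Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every discrete-time single-input single-output linear plant is known to admit a stabilizing controller with an integer monic denominator. This paper asks what happens when the numerator must be an integer polynomial too, so that no real parameter is left to tune. We show that only finitely many plants of a given order $n$, with a monic denominator and coefficients bounded by $H$, cannot be stabilized in this way. All of them have rational coefficients, and one irrational coefficient suffices for stabilization at any prescribed decay rate. The largest common denominator of the coefficients of an exceptional plant of order at most $n$ is shown to grow between two fixed powers of $n+\log H$. When the denominator of the plant is an integer polynomial, the exceptions are determined exactly.
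\end{abstract}

\section{Introduction}\label{sec:intro}

We study feedback stabilization when every coefficient of the controller has to be an integer. Let
\begin{equation}\label{eq:plant}
P(z)=\frac{N_p(z)}{D_p(z)}
\end{equation}
be a proper single-input single-output (SISO) discrete-time plant, where $D_p$ and $N_p$ are coprime real polynomials and $D_p$ is monic of degree $n\ge1$. A strictly proper controller
\begin{equation}\label{eq:ctr}
C(z)=\frac{N_c(z)}{D_c(z)}
\end{equation}
is called \emph{fully integer} if $D_c$ is monic and both $D_c$ and $N_c$ belong to $\Z[z]$. The question is for which plants such a controller can make
\begin{equation}\label{eq:cl}
D_p(z)D_c(z)-N_p(z)N_c(z)
\end{equation}
Schur stable. The other plants are called \emph{exceptional}.

Integer constraints arise in encrypted control, where a non-integer state matrix makes scale factors accumulate \cite{CDC18}; see \cite{survey} for a review. An integer state matrix can be obtained by re-encrypting the controller output \cite{KimTAC23} or, for some controllers, by a non-minimal realization \cite{Tavazoei}. The closest result is due to Lee, Lee, and Kim \cite{LLK}, who proved that an integer monic $D_c$ can be found for every plant \eqref{eq:plant}. Their numerator $N_c$ is real, and its freedom is what allows $D_c$ to be moved to an integer point. Controllers with integer matrices are designed in \cite{Yan} under an assumption on the plant, but together with adjustable real scale factors. A fully integer controller has no such parameter: it maps integer measurements to integer inputs exactly, in units fixed beforehand. We are not aware of earlier work on which plants it can stabilize.

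Exceptional plants do exist. For $P(z)=3/(z-2)$, the polynomial \eqref{eq:cl} is integer and monic, so it is stable only if it is a power of $z$ \cite{Schluter}. This is impossible, as its value at $z=2$ is divisible by $3$. Since the fully integer controllers of each order form a discrete set, one might expect them to miss whole regions of plants, especially those of large gain.

We show that they miss only isolated points. Define the \emph{height} of \eqref{eq:plant} as the largest modulus of a coefficient of $D_p$ or $N_p$. If all these coefficients are rational, we call $P$ a \emph{$\Q$-plant}, and their least common denominator its \emph{level}. Among the plants of order $n$ and height at most $H$, all but finitely many $\Q$-plants are stabilized by fully integer controllers of bounded order. The same holds for every prescribed decay rate (Theorem~\ref{thm:finite}), and for strictly proper multivariable plants when the controller may have a feedthrough (Corollary~\ref{cor:mimo}). The proof combines Dirichlet's box principle with the continuation argument of \cite{LLK}.

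We then locate the exceptions. If $D_p$ is an integer polynomial, they are characterized exactly (Theorem~\ref{thm:exact}). In general, an exceptional plant has level $O((n\log(2nH))^{14})$, and no bound growing more slowly than every power of $n$, or of $\log H$, is valid (Theorem~\ref{thm:level}). The upper bound relies on rounding polynomials in a weighted norm by the geometry of numbers, an idea used by Smith \cite{Smith} for a fixed limiting distribution of roots. Here the weight varies with the plant, and it has to be corrected by cyclotomic polynomials. The lower bound adapts a counting argument of Pisot \cite{Pisot}.

Section~\ref{sec:pre} collects the tools and states the problem. Section~\ref{sec:main} proves the finiteness theorem and gives an example. Section~\ref{sec:rational} treats $\Q$-plants, and Section~\ref{sec:conclude} concludes.

\textit{Notation:} The real and the integer polynomials of degree less than $m$ form the sets $\R[w]_m$ and $\Z[w]_m$. For a polynomial or a power series, $\|\cdot\|$ and $\|\cdot\|_2$ are the $1$-norm and the $2$-norm of its coefficients. The former is submultiplicative and bounds the modulus on the closed unit disk $\overline{\mathbb D}$. The ring of $p$-adic integers is $\Z_p$, with valuation $v_p$. The symbol $\tilde O(b^a)$ means $O(b^a\log^c b)$ for an absolute constant $c$.

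\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Preliminaries}

Three classical facts are used.

\begin{enumerate}
\item[(F1)] (Sylvester) If $f,g\in\R[w]$ are coprime and the larger of their degrees is $s\ge1$, then $(u,v)\mapsto fu+gv$ is a bijection from $\R[w]_s\times\R[w]_s$ to $\R[w]_{2s}$.

\item[(F2)] (Minkowski \cite{Cassels}) A Euclidean lattice of rank $r\ge1$ and determinant $\Delta$ has a nonzero vector of length at most $\sqrt r\,\Delta^{1/r}$.

\item[(F3)] (Kronecker, Dobrowolski \cite{Dobrowolski}) Let $\Mah(f)$ be the Mahler measure of $f$, that is, the geometric mean of $|f|$ on the unit circle. There is an absolute constant $c_0>0$ with the following property. If $b\ge8$ and a nonzero $S\in\Z[w]_b$ satisfies $\log\Mah(S)<c_0/\log^3b$, then $S$ is $\pm w^j$ times a product of cyclotomic polynomials.
\end{enumerate}

Recall also that $\Mah$ is multiplicative, that $|f(0)|\le\Mah(f)\le\|f\|_2$, and that $\Mah(f)\ge1$ for monic $f$.

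\subsection{Problem formulation}

With $\alpha=D_c$ and $\beta=-N_c$, our problem is \cite[Problem~1]{LLK} with the additional condition (S4).

\begin{problem}\label{prob}
Given \eqref{eq:plant}, find polynomials $\alpha$ and $\beta$ such that
\begin{enumerate}
\item[(S1)] $\alpha\in\Z[z]$ is monic,
\item[(S2)] $\gamma:=\alpha D_p+\beta N_p$ is Schur stable,
\item[(S3)] $\deg\beta<\deg\alpha$,
\item[(S4)] $\beta\in\Z[z]$.
\end{enumerate}
\end{problem}

The \emph{order} of the controller is $\deg\alpha$. All matrices of its controllable canonical realization are integer. For $\rho\in(0,1]$, the controller is said to \emph{$\rho$-stabilize} the plant if every root of $\gamma$ lies in $|z|<\rho$.

It is convenient to use the delay variable $w=1/z$. Let
\[
D(w):=w^nD_p(1/w),\qquad N(w):=w^nN_p(1/w).
\]
These polynomials are coprime, $D(0)=1$, and the larger of their degrees is $n$. Define
\[
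\Lambda_m:=D\,\Z[w]_m+N\,\Z[w]_m .
\]
As the controller ranges over the fully integer ones of order $m$, the polynomial $w^{m+n}\gamma(1/w)$ ranges over $D+w\Lambda_m$. Let $\calS_\rho$ be the set of real polynomials with constant term $1$ and no root in $|w|\le1/\rho$. Then a fully integer $\rho$-stabilizing controller of order $m$ exists if and only if
\begin{equation}\label{eq:goal}
(D+w\Lambda_m)\cap\calS_\rho\ne\emptyset .
\end{equation}
The sets $\Lambda_m$ increase with $m$. The set $\calS_\rho$ is closed under multiplication, and it is open among polynomials of bounded degree with constant term $1$.

\section{Main Result}\label{sec:main}

Suppose that $\Lambda_{n+1}$ contains a very small nonzero polynomial $g$. Then $g\,\Z[w]$ is almost as large as $g\,\R[w]$, and \eqref{eq:goal} needs to be solved only modulo $wg$. We first solve this congruence, and then show that a small $g$ is available for all but finitely many plants.

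\subsection{Stable representatives and small combinations}

The next lemma is a form of the update scheme in \cite[Section~III]{LLK}: a line segment is traversed by multiplying stable factors close to $1$.

\begin{lemma}\label{lem:rep}
Let $\rho\in(0,1]$ and $g,X\in\R[w]$, where $g\ne0$ and $X(0)=1$. If $\operatorname{Re}X>0$ at every root of $g$, then $X+wgh\in\calS_\rho$ for some $h\in\R[w]$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, the polynomial $X_s:=1+s(X-1)$ has positive real part at every root of $wg$. It is therefore invertible in the finite-dimensional algebra $\R[w]/(wg)$, and its inverse is bounded in $s$ by continuity. For $0\le i<J$, let $r_i$ be the representative of
\[
X_{(i+1)/J}\,X_{i/J}^{-1}=1+\tfrac1J(X-1)X_{i/J}^{-1}
\]
of degree at most $\deg g$. Then $r_i(0)=1$ and $\|r_i-1\|=O(1/J)$ uniformly in $i$. For large $J$, every $r_i$ lies in $\calS_\rho$. So does their product, which is congruent to $X$ modulo $wg$.
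\end{proof}

Let $\calE_j$ be the set of plants of order $n$ such that $Du+Nv=0$ for some $u,v\in\Z[w]_{n+1}$, not both zero, with coefficients in $[-j,j]$. For such a plant, $v\neq0$ and $P(1/w)=-u(w)/v(w)$. Hence $\calE_j$ is a finite set of $\Q$-plants.

\begin{lemma}\label{lem:box}
If a plant of order $n$ and height at most $H$ is not in $\calE_j$, then $\Lambda_{n+1}$ contains a polynomial $g$ with
\[
0<\|g\|\le c\,j^{-1/(2n+1)},
\]
where $c$ depends only on $n$ and $H$.
\end{lemma}

\begin{proof}
There are $(j+1)^{2n+2}$ pairs $u,v\in\Z[w]_{n+1}$ with coefficients in $[0,j]$. The polynomials $Du+Nv$ lie in a cube of side $O(j)$ in $\R[w]_{2n+1}$. Divide each side into $\lfloor j^{(2n+2)/(2n+1)}\rfloor$ equal parts. Two pairs give points in the same subcube, and we let $g$ be the difference of these points. It is nonzero because the plant is not in $\calE_j$.
\end{proof}

\subsection{Finiteness of the exceptional set}

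\begin{theorem}\label{thm:finite}
Let $n\ge1$, $H\ge1$, and $\rho\in(0,1]$. There exist an integer $m$ and a finite set $\calE$ of $\Q$-plants such that every plant \eqref{eq:plant} of order $n$ and height at most $H$ outside $\calE$ is $\rho$-stabilized by a fully integer controller of order $m$. In particular, a plant with an irrational coefficient is $\rho$-stabilized by some fully integer controller for every $\rho\in(0,1]$.
\end{theorem}

\begin{proof}
Suppose otherwise. Then for every $j$ there is a plant $P_j\notin\calE_j$, of order $n$ and height at most $H$, for which \eqref{eq:goal} fails with $m=j$. Denote its data by $D_j$, $N_j$, and $\Lambda^j_m$. Lemma~\ref{lem:box} gives nonzero $g_j\in\Lambda^j_{n+1}$ with $\|g_j\|\to0$. Along a subsequence, $g_j/\|g_j\|$ converges to a nonzero polynomial $g$ of degree at most $2n$.

Let $r\ge1$ bound the moduli of the roots of $g$, and put $B:=n(n+1)H$. Define
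\[
Y(w):=1+Br^{2n}\Bigl(1-\prod_{\zeta}(1-w/\zeta)\Bigr),
\]
where $\zeta$ runs over the nonzero roots of $g$. Since $(Y-D_j)/w\in\R[w]_{2n}$, (F1) gives $Y=D_j+w(D_ju+N_jv)$ with $u,v\in\R[w]_n$. Rounding the $2n$ coefficients of $u$ and $v$ yields
\[
X_j\in D_j+w\Lambda_n^j,\qquad \|X_j-Y\|\le B .
\]
Along a further subsequence, $X_j$ converges to a polynomial $X$ with $X(0)=1$ and $\deg X\le2n$. At a nonzero root $\zeta$ of $g$,
\[
\operatorname{Re}X(\zeta)\ge Y(\zeta)-Br^{2n}=1 .
\]
By Lemma~\ref{lem:rep}, $X+wgh\in\calS_\rho$ for some $h\in\R[w]_l$ and $l\ge1$.

Let $h_j\in\Z[w]_l$ be obtained by rounding the coefficients of $h/\|g_j\|$. Then $\|g_j\|h_j\to h$, and hence
\[
X_j+wg_jh_j\longrightarrow X+wgh .
\]
The left-hand side belongs to $D_j+w\Lambda^j_{n+l}$, has bounded degree, and has constant term $1$. It thus lies in $\calS_\rho$ for large $j$. This contradicts the choice of $P_j$ once $j\ge n+l$.
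\end{proof}

\begin{remark}
Requiring $N_c\in\Delta\Z[z]$ for a step $\Delta>0$ amounts to Problem~\ref{prob} for the plant $\Delta P$. For any fixed plant, Theorem~\ref{thm:finite} shows that only finitely many steps in each bounded interval fail. Thus the numerator in \cite[Theorem~1]{LLK} can be placed on arbitrarily coarse grids.
\end{remark}

The theorem extends to several inputs and outputs. There, one irrational coefficient in any entry of the transfer matrix is enough.

\begin{corollary}\label{cor:mimo}
Fix $H$, $\rho\in(0,1]$, and the sizes of $A_p$, $B_p$, and $C_p$. Consider the transfer matrices $C_p(zI-A_p)^{-1}B_p$ of minimal realizations whose entries are bounded by $H$. Apart from finitely many matrices over $\Q(z)$, each of them is $\rho$-stabilized by a proper controller of bounded order whose four state-space matrices are integer.
\end{corollary}

\begin{proof}
Let $n$ be the state dimension. For a matrix $K$ and vectors $f$ and $g$, consider the SISO system
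\begin{equation}\label{eq:siso}
(A_p+B_pKC_p,\;B_pf,\;g^\top C_p).
\end{equation}
Let $\chi(K,f,g)$ be the product of its controllability and observability determinants, a polynomial of degree at most $n^2+n$. By minimality, $A_p+B_pKC_p$ has distinct eigenvalues for almost every $K$ \cite{DW}. For such $K$, \eqref{eq:siso} is minimal for almost all $f$ and $g$, so $\chi\not\equiv0$.

Restrict all entries of $K$, $f$, and $g$ to the grid $\{0,1,\ldots,n^2+n+2\}$, on which no nonzero polynomial of degree at most $n^2+n+2$ vanishes identically. Fix $K$ with $\chi(K,\cdot,\cdot)\not\equiv0$, and call a grid pair $(f,g)$ good if $\chi(K,f,g)\ne0$. For good pairs, \eqref{eq:siso} is a plant of order $n$ and of uniformly bounded height. If one of these plants lies outside the corresponding set $\calE$ of Theorem~\ref{thm:finite}, let $C_0$ be its controller. Then $K+fC_0(z)g^\top$ is as required.

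Otherwise $g^\top P_Kf\in\calE$ for all good pairs, where $P_K$ is the transfer matrix of $(A_p+B_pKC_p,B_p,C_p)$. These integer linear equations determine $P_K$. Indeed, if $g^\top Zf=0$ for all good pairs, then $\chi(K,f,g)\,g^\top Zf$ vanishes on the grid, so $Z=0$. Hence $P_K$, and with it the original matrix $P_K(I+KP_K)^{-1}$, is one of finitely many matrices over $\Q(z)$.
\end{proof}

\subsection{Numerical example}\label{subsec:ex}

Consider $P(z)=\kappa/(z-2)$, which is exceptional for $\kappa=3$. The fully integer controllers
\[
C_1(z)=\frac{-1}{z+2},\qquad C_2(z)=\frac{-3}{z^2+2z+4}
\]
turn \eqref{eq:cl} into $z^2+\kappa-4$ and $z^3+3\kappa-8$, respectively. Thus $C_1$ stabilizes the plant for $3<\kappa<5$, and $C_2$ does so for $7/3<\kappa<3$. Together they cover a punctured neighborhood of the exceptional gain.

\section{Plants with Rational Coefficients}\label{sec:rational}

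Theorem~\ref{thm:finite} does not say which $\Q$-plants are exceptional. In this section, $P$ is a $\Q$-plant of order $n$, height at most $H$, and level $q$. Define the ideal and the ring
\[
I:=(qD,\;qwN)\subset\Z[w],\qquad R:=\Z[w]/I .
\]
Call $G\in\Z[w]$ \emph{admissible} if $G(0)=q$ and $G$ has no root in $\overline{\mathbb D}$. Multiplying \eqref{eq:goal} by $q$ shows that
\begin{equation}\label{eq:criterion}
\text{Problem~\ref{prob} is solvable}\iff I\text{ contains an admissible }G .
\end{equation}

\begin{remark}
If the closed loop has $s\ge1$ nonzero poles, their product is a nonzero multiple of $1/q$. Its spectral radius is then at least $q^{-1/s}\ge1/q$. Hence, in contrast to the plants with an irrational coefficient, a $\Q$-plant admits arbitrarily fast decay only if it has a fully integer deadbeat controller.
\end{remark}

\subsection{Reduction to finitely many coefficients}

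\begin{lemma}\label{lem:R}
The ring $R$ is finite, and $|R|\le(2nqH)^{4n}$.
\end{lemma}

\begin{proof}
The polynomials $qD$ and $qwN$ are coprime over $\Q$. Let $s\le n+1$ be the larger of their degrees. By (F1) and Hadamard's inequality, $qD\,\Z[w]_s+qwN\,\Z[w]_s$ has a finite index $\Delta\le(\sqrt{n+1}\,qH)^{2s}$ in $\Z[w]_{2s}$. In particular, $\Delta\in I$.

It remains to show that the cokernel $R'$ of $\Z[w]_{2s}\to R$ is zero. Let $p$ be a prime. By the minimality of $q$, one of $qD$ and $qwN$ is nonzero modulo $p$, and division by it in $\mathbb F_p[w]$ shows that $R'=pR'$. Since $p$ is arbitrary, $R'=\Delta R'=0$.
\end{proof}

Define the \emph{depth} $d$ of the plant as the least integer $d\ge2$ such that $w^dR=w^{d+1}R$. Each strict inclusion in $R\supset wR\supset\cdots$ at least halves the cardinality, so
\begin{equation}\label{eq:depth}
d\le4n\log_2(2nqH).
\end{equation}
Given some margin, only the first $d$ coefficients of $G$ matter. The remaining congruences can be met by appending a long tail.

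\begin{proposition}\label{prop:tail}
Let $G_0\in I+(w^d)$ with $G_0(0)=q$. Suppose that $G_0=sE+E'$, where $s\ge2$ is an integer, $E,E'\in\Z[w]$, and $|E|>2|E'|$ on $\overline{\mathbb D}$. Then Problem~\ref{prob} is solvable.
\end{proposition}

\begin{proof}
Multiplication by $w$ permutes the finite set $w^dR$. Hence $w^d(w^L-1)\in I$ for some $L\ge d$. Choose $k\ge1$ such that $|R|$ divides $s+k$, and let
\begin{align*}
\Phi(u)&:=s+u+u^2+\cdots+u^k,\\
G(w)&:=E(w)\Phi(w^L)+E'(w)(1-w^L).
\end{align*}
We have $G\equiv G_0$ modulo $w^L$, so $G(0)=q$ and $(w^L-1)G\in I$. We also have $G\equiv(s+k)E$ modulo $w^L-1$, so $w^LG\in I$. Subtracting gives $G\in I$.

Let $|u|\le1$ and $t:=|1-u|\le2$. Since $2\operatorname{Re}(1-u)\ge t^2$,
\[
|1+(s-1)(1-u)|^2\ge1+2t^2\ge(1+t^2/2)^2 .
\]
The identity $(1-u)\Phi(u)=1+(s-1)(1-u)-u^{k+1}$ then gives $|\Phi(u)|\ge t/2$. Thus, at a point of $\overline{\mathbb D}$ with $w^L\ne1$, the first term of $G$ is strictly larger in modulus than the second. If $w^L=1$, then $G=(s+k)E\ne0$. Therefore $G$ is admissible.
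\end{proof}

This settles the problem for the plants that themselves have integer coefficients in the sense of \cite{LLK}.

\begin{theorem}\label{thm:exact}
Let $D_p\in\Z[z]$ and $N_p\in\R[z]$ in \eqref{eq:plant}. The plant is exceptional if and only if $N_p\in\Z[z]$ and, for some prime $p$, the reductions of $D_p$ and $N_p$ have a common nonzero root in the algebraic closure $\overline{\mathbb F}_p$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:finite}, we may assume that $P$ is a $\Q$-plant. Since $D\in1+w\Z[w]$ is invertible modulo $w^d$, we have $q\in I+(w^d)$. If $q\ge2$, Proposition~\ref{prop:tail} applies with $s=q$, $E=1$, and $E'=0$.

Let $q=1$. A nonconstant admissible polynomial would have a leading coefficient of modulus less than $1$, so $G=1$ is the only admissible polynomial. Hence the plant is exceptional exactly when $R\ne0$, that is, when $R$ maps onto a finite field. This means that $D$ and $wN$ have a common root in some $\overline{\mathbb F}_p$. Such a root is nonzero as $D(0)=1$, and taking reciprocals completes the proof.
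\end{proof}

For instance, the plant of Section~\ref{subsec:ex} is exceptional exactly when $\kappa\neq0$ is an integer with an odd prime factor.

\subsection{Rounding in a weighted norm}

For a general $\Q$-plant, we obtain $G_0$ by rounding a real polynomial that has no root in $\overline{\mathbb D}$ and has suitable first $d$ coefficients. This polynomial may be extremely small on parts of the unit circle, and the rounding error has to be small there too. The next lemma makes this possible after the weight is multiplied by cyclotomic polynomials. Such factors are units of $\Z[[w]]$, so they do not affect membership in $I+(w^d)$.

\begin{lemma}\label{lem:lattice}
Let $b\ge8$ be an integer and $F\in\R[w]$ with $F(0)=1$. Suppose that, for every $m$, the lattice $F\,\Z[w]_m$ has determinant at most $\exp(b)$ with respect to $\|\cdot\|_2$. Then there exist
\begin{itemize}
\item $S\in\Z[w]_b$ with $S(0)=1$ and all roots on the unit circle,
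\item an integer $k=\tilde O(b)$ and integer polynomials $h_1,\ldots,h_k$ forming a basis of $\R[w]_k$,
\end{itemize}
such that $\|h_iSF\|_2\le3\sqrt{bk}$ for all $i$.
\end{lemma}

\begin{proof}
Give $\R[w]$ the Euclidean norm $f\mapsto\|fF\|_2$, for which multiplication by $w$ is an isometry. Put $\lambda:=3\sqrt b$. A \emph{chain} is a finite sequence of integer polynomials, each within distance $\lambda$ of the real span of its predecessors. Let $V_m$ be the real span of all chains in $\Z[w]_m$. A concatenation of chains is a chain. Hence $V_m$ is spanned by one linearly independent chain, and
\begin{equation}\label{eq:far}
\operatorname{dist}(f,V_m)>\lambda\quad\text{for all }f\in\Z[w]_m\setminus V_m .
\end{equation}

By (F2), $V_b\ne\{0\}$. Moreover, $V_m+wV_m\subset V_{m+1}$, and $\dim(V+wV)>\dim V$ for every nonzero finite-dimensional $V\subset\R[w]$. Thus, for $m\ge b$, the codimension $m-\dim V_m$ is nonincreasing and less than $b$. Let $m_0:=b+\lceil b\log^3b/c_0\rceil$. For some $m\in[m_0,m_0+b)$, the codimension is the same at $m$ and $m+1$. With $V:=V_m$ and $k:=\dim V$, we obtain
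\[
\dim(V+wV)=k+1,\qquad b\log^3b/c_0<k<m_0+b .
\]

It is a standard fact that this equality implies $V=S\,\R[w]_k$ for some polynomial $S$. For $k=1$ it is trivial. For $k\ge2$, the space $V':=\{f\in V:wf\in V\}$ has dimension $k-1$, so $V'+wV'=V$, and induction applies to $V'$. As $V$ is spanned by integer polynomials, $S$ can be taken to be a primitive integer polynomial. Then $\deg S\le m-k<b$, and $V\cap\Z[w]=S\,\Z[w]_k$ by Gauss's lemma.

Project $\Z[w]_m$ onto the orthogonal complement of $V$ in $\R[w]_m$. The image is a lattice of rank less than $b$. By \eqref{eq:far} and (F2), its determinant is at least $1$, where a lattice of rank zero has determinant $1$. It follows that
\[
\det(S\,\Z[w]_k)\le\det(\Z[w]_m)\le\exp(b).
\]
On the other hand, the distance from $w^jS$ to $S\,\R[w]_j$ equals $\|fSF\|_2$ for some monic $f$, and
\[
\|fSF\|_2\ge\Mah(f)\Mah(S)\Mah(F)\ge\Mah(S).
\]
The product of these distances over $0\le j<k$ is $\det(S\,\Z[w]_k)$. Hence $\log\Mah(S)\le b/k<c_0/\log^3b$. By (F3), $S$ is $\pm w^j$ times a product of cyclotomic polynomials.

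Finally, take a linearly independent chain spanning $V$. Its Gram--Schmidt vectors have length at most $\lambda$. After subtracting suitable integer combinations of its predecessors, each member therefore has length at most $\lambda\sqrt k$. These members are $h_1S,\ldots,h_kS$, where the $h_i\in\Z[w]_k$ are linearly independent. Dividing $S$ by $\pm w^j$ changes no norm and gives $S(0)=1$.
\end{proof}

\begin{proposition}\label{prop:upper}
There is an absolute constant $c_1$ such that Problem~\ref{prob} is solvable for every $\Q$-plant whose level and depth satisfy $q\ge c_1d^{14}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the weight.} Multiplying a series with constant term $1$ by $1+t_jw^j$ adds $t_j$ to its $j$-th coefficient and preserves the earlier ones. We can thus choose $t_1,\ldots,t_{d-1}\in[-\frac12,\frac12]$ successively so that
\begin{equation}\label{eq:F}
F:=\prod_{j=1}^{d-1}(1+t_jw^j)\quad\text{satisfies}\quad FD\equiv\Psi\pmod{w^d}
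\end{equation}
for some $\Psi\in1+w\Z[w]$. Note that $\deg F\le d^2/2$, $\|F\|\le(3/2)^{d-1}$, and $\|1/F\|\le2^{d-1}$.

Let $\calT$ be the matrix of multiplication by $F$ on $\R[w]_m$. Its first $m$ rows form a unit lower triangular Toeplitz matrix $\calT_0$, and the other $\deg F$ rows form a matrix $\calT_1$. The spectral norm of $Z:=\calT_1\calT_0^{-1}$ is at most $\|F\|\|1/F\|\le3^{d-1}$. Therefore
\[
\det(\calT^\top\calT)=\det(\mathrm{Id}+ZZ^\top)\le(1+9^{d-1})^{d^2/2}\le3^{d^3}.
\]
So Lemma~\ref{lem:lattice} applies with $b:=d^3$, and provides $S$, $k$, and $h_1,\ldots,h_k$.

\emph{Step 2: moving the roots of $S$ off the circle.} Put
\[
\nu:=k+2b,\quad\delta:=\frac1{20b\nu},\quad W(w):=S((1-\delta)w)F(w).
\]
Suppose that $f=(1-\zeta w)\tilde f$, where $|\zeta|=1$ and $\deg f\le\nu$. Every coefficient of $\tilde f$ has modulus at most $\|f\|$, so
\[
\|(1-(1-\delta)\zeta w)\tilde f\|=\|f+\delta\zeta w\tilde f\|\le(1+\delta\nu)\|f\| .
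\]
Apply this to $h_iSF$, once for each of the fewer than $b$ factors of $S=\prod_\zeta(1-\zeta w)$. As $(1+\delta\nu)^b<17/16$, we get
\begin{equation}\label{eq:short}
\|h_iW\|\le2\sqrt\nu\,\|h_iSF\|_2=\tilde O(b^{3/2}).
\end{equation}

\emph{Step 3: a real target.} Let $U\in\R[w]_d$ be the truncation of
\[
\frac{S((1-\delta)w)}{S(w)}=\prod_\zeta\Bigl(1+\delta\sum_{j\ge1}\zeta^jw^j\Bigr).
\]
Then $\|U-1\|\le(1+\delta d)^b-1<1/16$. By \eqref{eq:F}, the power series $T:=U/W$ satisfies
\begin{equation}\label{eq:T}
qT\equiv\frac q{SF}\equiv\frac{qD}{S\Psi}\pmod{w^d}.
\end{equation}
Since $1/(S\Psi)\in1+w\Z[[w]]$, the first $d$ coefficients of $qT$ are integers. Every integer polynomial beginning with them lies in $I+(w^d)$ and has constant term $q$.

The polynomial $W$ is a product of fewer than $2b$ factors $1-aw$ with $|a|\le\max\{1-\delta,2^{-1/d}\}=1-\delta$. On the disk $|w|\le1+\delta$ we thus have $|W|\ge\delta^{4b}$ and $|U|\le2$. By Cauchy's estimate, the $j$-th coefficient of $T$ has modulus at most $2\delta^{-4b}(1+\delta)^{-j}$. Also, $\|W\|\le4^b$. Hence there is an integer $l\ge d$ with
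\[
l=O(b\delta^{-1}\log\delta^{-1})=\tilde O(b^3)
\]
such that the truncation $\bar T\in\R[w]_l$ of $T$ satisfies $\|W(T-\bar T)\|\le1/16$. Consequently,
\begin{equation}\label{eq:near}
\|W\bar T-1\|\le1/8 .
\end{equation}

\emph{Step 4: rounding.} For each $j\ge0$, the integer polynomials $w^{j+ak}h_i$ with $a\ge0$ and $1\le i\le k$ form a basis of $w^j\R[w]$. An element $f\in w^j\R[w]$ of degree less than $l$ involves at most $l+k$ of them. Rounding its coordinates gives $\hat f\in w^j\Z[w]$ with
\[
\|(f-\hat f)W\|\le\eta:=(l+k)\max_i\|h_iW\| .
\]
By \eqref{eq:short}, $\eta=\tilde O(b^{9/2})=O(d^{14})$.

Obtain $G_0$ from $q\bar T$ by keeping its first $d$ terms and rounding the rest with $j=d$. By \eqref{eq:T}, $G_0\in I+(w^d)$ and $G_0(0)=q$. Obtain $E$ by rounding $q\bar T/2$ with $j=0$, and put $E':=G_0-2E$. On $\overline{\mathbb D}$, we have by \eqref{eq:near}
\[
|E'W|\le3\eta,\qquad|EW|\ge\tfrac7{16}q-\eta .
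\]
If $q>16\eta$, then $|E|>2|E'|$ on $\overline{\mathbb D}$, and Proposition~\ref{prop:tail} applies with $s=2$.
\end{proof}

\subsection{Exceptional plants of large level}

In the opposite direction, we show that admissible polynomials have too few $p$-adic roots to meet every ideal. The quotient $f$ used below goes back to Salem \cite{Salem}, and $p$-adic analogues of Pisot numbers to Chabauty \cite{Chabauty}. Predicting each term of a sequence from the two preceding ones is the device of \cite{Pisot}.

\begin{proposition}\label{prop:lower}
Let $p$ be a prime and $\ell:=64p^4$. There is an integer $\xi$ with $v_p(\xi)=1$ such that $G(\xi)\not\equiv0\pmod{p^\ell}$ for every $G\in\Z[w]$ that has $G(0)=p$ and no root in $\overline{\mathbb D}$.
\end{proposition}

\begin{proof}
There are at least $p^{\ell-2}$ residues $\xi$ modulo $p^\ell$ with $v_p(\xi)=1$. We count those for which $G(\xi)\equiv0\pmod{p^\ell}$ for some $G$ as in the statement.

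For such a pair, reduction modulo $p^2$ shows that $p\nmid G'(0)$. In particular, $G$ is not constant. By Hensel's lemma, $G$ has a root $\theta\in\Z_p$ with $\theta\equiv\xi\pmod{p^\ell}$. The polynomial $G/(\theta-w)\in\Z_p[w]$ has the unit $p/\theta$ as its constant term, so it is invertible in $\Z_p[[w]]$. Consider
\[
f(w):=\frac{w^{\deg G}G(1/w)}{G(w)}=\sum_{j\ge0}f_jw^j,\qquad f_j\in\Z[1/p].
\]
This function is holomorphic on $\overline{\mathbb D}$ and has modulus $1$ on the unit circle. Moreover, $(\theta-w)f\in\Z_p[[w]]$. Hence
\begin{equation}\label{eq:f}
\sum_{j\ge0}f_j^2=1,\qquad x_j:=f_{j-1}-\theta f_j\in\Z_p\quad(j\ge1).
\end{equation}
The leading coefficient of $G$ is nonzero and of modulus less than $p$, so $v_p(f_0)=-1$. By \eqref{eq:f} and induction, $v_p(f_j)=-j-1$. It follows that $\theta\equiv f_{\ell-2}/f_{\ell-1}\pmod{p^\ell}$. Thus the sequence $(f_0,\ldots,f_{\ell-1})$ determines the residue of $\xi$, and it suffices to count these sequences.

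For $j\ge1$,
\[
f_{j+1}-\frac{f_j^2}{f_{j-1}}=\frac{x_jf_{j+1}-x_{j+1}f_j}{f_{j-1}}\in p^{-2}\Z_p .
\]
Also, $f_0,f_1\in p^{-2}\Z_p$, and $p^{-2}\Z_p\cap\Z[1/p]=p^{-2}\Z$. So each $f_j$ is determined modulo $p^{-2}\Z$ by its predecessors. Given these, it has at most $2p^2+1$ possible values in $[-1,1]$, of which at most one has modulus less than $1/(2p^2)$.

By \eqref{eq:f}, at most $4p^4$ indices have $|f_j|\ge1/(2p^2)$. The sequence is determined by these indices and by the choices made at them. The number of sequences is therefore at most
\[
\bigl(1+\ell(2p^2+1)\bigr)^{4p^4}\le(192p^6)^{4p^4}\le p^{56p^4}<p^{\ell-2}.
\]
Hence some residue is not counted.
\end{proof}

\subsection{The largest exceptional level}

Let $Q(n,H)$ be the largest level of an exceptional plant of order at most $n$ and height at most $H$, with $Q(n,H):=1$ if there is none.

\begin{theorem}\label{thm:level}
There are absolute constants $c_2,c_3>0$ such that, for all $n\ge1$ and $H\ge1$,
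\[
c_2\,(n+\log H)^{1/5}\le Q(n,H)\le c_3\,\bigl(n\log(2nH)\bigr)^{14}.
\]
Moreover, every prime is the level of an exceptional plant of order $1$, and of an exceptional plant of height $1$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper} and \eqref{eq:depth}, the level of an exceptional plant satisfies
\[
q<c_1\bigl(4n\log_2(2nqH)\bigr)^{14}.
\]
Taking logarithms gives $\log q=O(\log(2nH))$. Substituting this back gives the upper bound.

For a prime $p$, take $\ell$ and $\xi$ from Proposition~\ref{prop:lower}. Choose an integer $0<a<p^\ell$ with $a\xi\equiv p\pmod{p^\ell}$. Choose also, one after another, digits $a_1,\ldots,a_{\ell-1}\in\{0,\ldots,p-1\}$ with $p+\sum_ja_j\xi^j\equiv0\pmod{p^\ell}$. Neither $a$ nor $a_1$ is divisible by $p$, so the plants
\[
P_1(z)=\frac{p^{\ell-1}}{z-a/p},\qquad
P_2(z)=\frac1{z^\ell+\sum_{j=1}^{\ell-1}(a_j/p)z^{\ell-j}}
\]
have level $p$. The first has order $1$ and height $p^{\ell-1}$, and the second has order $\ell$ and height $1$. Their ideals are
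\[
(p-aw,\;p^\ell w^2)\quad\text{and}\quad\Bigl(p+\sum_ja_jw^j,\;pw^{\ell+1}\Bigr).
\]
Every element of either ideal vanishes at $\xi$ modulo $p^\ell$. By Proposition~\ref{prop:lower} and \eqref{eq:criterion}, both plants are exceptional. Hence $Q(n,H)\ge p$ whenever $64p^5\le\max\{n,\log H\}$, and Bertrand's postulate gives the lower bound.
\end{proof}

\section{Conclusion}\label{sec:conclude}

Requiring an integer numerator as well as an integer monic denominator excludes only finitely many plants of each order and bounded height. These plants have rational coefficients, and their largest level lies between two fixed powers of $n+\log H$. The results concern existence and decay rates, and they give no guarantee on robustness. The controller order in Theorem~\ref{thm:finite} comes from compactness and is not explicit, and the exponents in Theorem~\ref{thm:level} are not optimized. We also leave open whether \eqref{eq:criterion} can be decided by an algorithm for the $\Q$-plants of small level that Theorem~\ref{thm:exact} does not cover.

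\end{document}
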